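# The Leading Term of the VC Dimension of Low-Rank Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to limit the capacity of a linear classifier of $n\times m$ images is to require its weight matrix to have rank at most $k$. Wolf, Jhuang and Hazan bounded the VC dimension of these separators by $k(n+m)\log(k(n+m))$. Khavari and Rabusseau later obtained $10k(n+m)$, which has the correct order.

We study the leading term. We prove that for $k=o(\min(n,m))$ the VC dimension is $(1+o(1))\,k\,\varphi(n,m)$, where $\varphi$ is a concave function that does not depend on the rank. For square images this is $(c+o(1))k(n+m)$, with an absolute constant $3.75\le c\le 4.675$. For elongated images we determine the leading term exactly, at every rank, and we find the second term of $\varphi$ within a factor of $\sqrt2$.

The main step is a converse to the usual counting argument: for bilinear forms, $2^{d-o(d)}$ sign patterns are asymptotically as good as all $2^d$.

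## 1. Introduction

An image is a matrix $X\in\mathbb R^{n\times m}$, and a linear decision rule on images has the form $\operatorname{sign}(tr(WX^\top)+b)$. Restricting $W$ to rank at most $k$ leaves it with $D=k(n+m-k)$ degrees of freedom instead of $nm$.

For unrestricted hyperplanes, the VC dimension equals the number of parameters. For low-rank hyperplanes the two are known to agree up to a constant factor. This leaves open whether their ratio converges, whether the limit depends on the rank, and whether it exceeds one.

In this work we answer these three questions. For square images and $k=o(n)$, the ratio converges, the limit is independent of the rank, and it lies between $3.75$ and $4.675$. We also prove the upper bound $4.675(D+2)$ for all sizes.

### 1.1. Related Work

Wolf *et al.* [11] bound the VC dimension of rank-$k$ separators by $k(n+m)\log(k(n+m))$, using Warren's theorem on sign patterns [10]. Srebro *et al.* [8] apply the same theorem to low-rank matrix completion.

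Khavari and Rabusseau [4] give the best previous bounds known to us. Their theorem on tensor networks yields $2k(n+m)\log 24\le10k(n+m)$ for matrix classifiers without an offset. They also prove lower bounds of the same order, which do not exceed the number of parameters.

Barkai *et al.* [2] use the non-rigorous replica method to study products of perceptrons on random inputs and labels. Our lower bound also starts from a product of two perceptrons, on specially constructed inputs.

Several of our tools are borrowed. Counting regions through critical points of a logarithmic potential appears in Catanese *et al.* [3]. Realizing a sequence with few sign changes by a polynomial is the device of Alon *et al.* [1]. Isolating terms by widely separated scales is the idea behind Viro's patchworking [9], and covering a cube by random shifts follows Lautemann [5].

## 2. VC dim of rank-k separators

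Assume throughout that $1\le k\le m\le n$. Let $\mathcal H_k$ be the class of functions $X\mapsto \operatorname{sign}(tr(WX^\top)+b)$ with $rank(W)\le k$ and $b\in\mathbb R$.

A *sign pattern* of real functions $f_1,\dots,f_d$ is their vector of signs at a point where none of them vanishes. Let $B(p,q)$ be the largest $d$ for which some $d$ bilinear forms on $\mathbb R^p\times\mathbb R^q$ have all $2^d$ sign patterns. Placing two systems on disjoint variables gives
$$B(p+p',q+q')\ge B(p,q)+B(p',q').\tag{1}$$
For real $x,y>0$ define
$$\varphi(x,y)=\sup_{p,q\ge1}\ B(p,q)\min\left(\frac xp,\frac yq\right).$$
This function is symmetric, nondecreasing and homogeneous of degree one, and $B(p,q)\le\varphi(p,q)$. Proposition 1 below shows that it is finite. Monotonicity and homogeneity then make it continuous.

The following two claims connect $B$ to the VC dimension.

**Claim 1.** $VC(\mathcal H_k)\le B(kn+1,\ k(m-k)+1)$.

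**Proof:** Consider a labeling of a finite set by a member of $\mathcal H_k$. After a small change of $b$, no point lies on the decision boundary. Write $W=UV^\top$ with $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{m\times k}$. After a small change of $V$, its top $k\times k$ block is invertible, and we absorb this block into $U$. The labeling is therefore a sign pattern, attained at $v_0=1$, of the functions
$$tr\big(U\,[\,v_0I\ \ V'\,]\,X^\top\big)+bv_0,\qquad V'\in\mathbb R^{k\times(m-k)}.$$
These are bilinear in $(U,b)$ and $(v_0,V')$. □

**Claim 2.** *If $n\ge Lp$ and $m\ge(L+k-1)q$, then $VC(\mathcal H_k)\ge kL\,B(p,q)$.*

**Proof:** Let $A_1,\dots,A_d$ be the matrices of $d=B(p,q)$ forms with all sign patterns. Mark $L$ blocks of $p$ rows and $L+k-1$ blocks of $q$ columns. For $1\le\ell\le L$, $0\le j<k$ and $1\le i\le d$, take the data point that equals $A_i$ in block $(\ell,\ell+j)$ and is zero elsewhere.

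Given labels, choose vectors $u_{j,\ell}$ and $v_{j,\ell+j}$ that realize the $d$ labels of block $(\ell,\ell+j)$. Set the remaining $v_{j,\ell'}$ to zero. Define block $(\ell,\ell')$ of $W$ to be
$$\sum_{\rho=0}^{k-1}\big(K^{-2\rho\ell}u_{\rho,\ell}\big)\big(K^{2\rho\ell'-\rho^2}v_{\rho,\ell'}\big)^\top ,$$
and pad $W$ with zeros. Then $W$ is a sum of $k$ matrices of rank at most one. Its block $(\ell,\ell+j)$ equals
$$K^{j^2}\sum_\rho K^{-(j-\rho)^2}u_{\rho,\ell}v_{\rho,\ell+j}^\top .$$
For large $K$ the term $\rho=j$ determines the signs, so all labels are correct with $b=0$. □

**Theorem 1 (VC-dim of $\mathcal H_k$).**

**(a)** *For all $1\le k\le m\le n$,*
$$n\min(2k,m)+1\ \le\ VC(\mathcal H_k)\ \le\ \varphi\big(kn+1,\ k(m-k)+1\big).$$

**(b)** *As $m/k\to\infty$, uniformly in $n\ge m$,*
$$VC(\mathcal H_k)=(1+o(1))\,k\,\varphi(n,m).$$

**(c)** *The function $\varphi$ is concave, and for $x\ge y>0$,*
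$$2x+5.5y\ \le\ \varphi(x,y)\ \le\ 4.675\,(x+y).$$

**(d)** *As $x\to\infty$,*
$$(\sqrt2-o(1))\sqrt{x\ln x}\ \le\ \varphi(x,1)-2x\ \le\ (2+o(1))\sqrt{x\ln x}.$$

**Proof:** The upper bounds in (c) and (d) are proved in Sec. 3. The inequality $\varphi(1,1)\ge7.5$ and the lower bound in (d) are proved in Sec. 5. Those sections do not use this theorem. We derive the remaining statements here.

*(a)* The upper bound follows from Claim 1. For the lower bound, let $z_t=(1,t,\dots,t^{n-1})^\top$ for $t=1,\dots,2n$. Fix two columns. Let $X_t$ contain $z_t$ in the first, $(-1)^tz_t$ in the second, and zeros elsewhere.

For any labels $\sigma_t$, the sequences $\sigma_t$ and $(-1)^t\sigma_t$ have $2n-1$ sign changes in total. One of them has at most $n-1$, and is thus the sign sequence of a polynomial of degree less than $n$. Hence a matrix $W$ supported on one of the two columns realizes the labels. In particular $B(n,2)\ge2n$.

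If $2k\le m$, use $k$ disjoint pairs of columns. Otherwise use $\lfloor m/2\rfloor$ pairs, and place $n$ linearly independent points in the last column if $m$ is odd. In both cases $W$ needs at most $k$ nonzero columns. Finally add the point $X=0$, whose label is set by a small offset $b$.

*(b)* Part (a) gives
$$VC(\mathcal H_k)\le(1+1/n)\,k\,\varphi(n,m).\tag{2}$$
For the lower bound it suffices, by passing to subsequences, to treat sequences with $m/n\to\alpha\in[0,1]$. If $\alpha=0$, then $\varphi(n,m)=(2+o(1))n$ by (d), and the lower bound in (a) applies. If $\alpha>0$, fix $p,q$ and apply Claim 2 with
$$L=\min\big(\lfloor n/p\rfloor,\lfloor m/q\rfloor-k+1\big)=(1+o(1))\,n\min(1/p,\alpha/q).$$
Taking the supremum over $p,q$ gives
$$\liminf \frac{VC(\mathcal H_k)}{kn}\ge\varphi(1,\alpha)=\lim\frac{\varphi(n,m)}n.$$

*(c)* Let $t=\min(x/p,y/q)$ and $t'=\min(x'/p',y'/q')$. By (1),
$$\lfloor Lt\rfloor B(p,q)+\lfloor Lt'\rfloor B(p',q')\le L\,\varphi(x+x',y+y').$$
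Letting $L\to\infty$ and taking suprema shows that $\varphi$ is superadditive. Being homogeneous, it is concave. The bound $B(p,2)\ge2p$, with $p$ large, gives $\varphi(x,y)\ge2x$. For $0<\eta<y\le x$ we obtain
$$\varphi(x,y)\ge\varphi(x-y+\eta,\eta)+\varphi(y-\eta,y-\eta)\ge2(x-y+\eta)+7.5(y-\eta).$$
Now let $\eta\to0$. □

Together with (2) and the trivial bound $nm+1$, Theorem 1 gives the following.

| Regime | $VC(\mathcal H_k)$ |
|---|---|
| all $k\le m\le n$ | at most $4.675\,(k(n+m-k)+2)$ |
| $n=m$, $k=o(n)$ | $(c+o(1))\,k(n+m)$, where $c=\varphi(1,1)/2\in[3.75,\,4.675]$ |
| $n/m\to\infty$, any $k$ | $(1+o(1))\,n\min(2k,m)$ |
| $k\ge m/2$ | exactly $nm+1$ |

## 3. Counting sign patterns of bilinear forms

Warren's theorem treats a bilinear form as an arbitrary quadratic. To exploit the two groups of variables we use the following classical result.

**Theorem 2 (Multihomogeneous Bézout bound, see [7]).** *Consider $N+M+d$ polynomials in three groups of $N$, $M$ and $d$ variables. Suppose the $i$-th has degrees at most $a_i,b_i,c_i$ in these groups. The number of common complex zeros with nonsingular Jacobian is at most the coefficient of $\xi^N\zeta^M\nu^d$ in $\prod_i(a_i\xi+b_i\zeta+c_i\nu)$.*

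**Proposition 1.** *If $\xi,\zeta>0$ and $\xi+\zeta<1/2$, then*
$$\varphi(x,y)\le\frac{x\ln(1/\xi-1)+y\ln(1/\zeta-1)}{\ln(2-2\xi-2\zeta)}.\tag{3}$$

**Proof:** We first show that $d$ bilinear forms $f_i$ on $\mathbb R^p\times\mathbb R^q$ have at most
$$2pq\,(1/\xi-1)^p(1/\zeta-1)^q(1-\xi-\zeta)^{-d}\tag{4}$$
sign patterns. For $p'\le p$, regard $\mathbb R^{p'}$ as the span of the first $p'$ coordinates, and likewise for $q'\le q$.

For nonzero $u,v$, the map $A\mapsto u^\top Av$ is onto. By parametric transversality, almost every system therefore has the following property for all $p',q'$: at each point of $(\mathbb R^{p'}\setminus0)\times(\mathbb R^{q'}\setminus0)$, the restricted forms that vanish have independent differentials. Small perturbations destroy no sign pattern, so we may assume this property. It implies that if $\sigma_if_i\ge0$ for all $i$ at such a point, then $\sigma$ is a sign pattern on $\mathbb R^{p'}\times\mathbb R^{q'}$.

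Assign to each pattern $\sigma$ a minimal pair $(p',q')$ on which it occurs. Consider the compact set of pairs of unit vectors in $\mathbb R^{p'}\times\mathbb R^{q'}$ satisfying $\sigma_if_i\ge0$ for all $i$. By minimality, $u_{p'}$ and $v_{q'}$ do not vanish on this set, so they are bounded away from zero. Consequently, in the affine chart $u_{p'}=v_{q'}=1$, the two open sets with patterns $\sigma$ and $-\sigma$ are bounded. At least one of them is nonempty.

Fix such a chart, with $N=p'-1$ and $M=q'-1$ free coordinates. Let $\Phi=\sum_i\ln|f_i|$, and use Sard's theorem to choose a regular value $g$ of $\nabla\Phi$. On each nonempty bounded set as above, $\Phi-\langle g,\cdot\rangle$ tends to $-\infty$ at the boundary and so attains a maximum. With $\lambda_i=1/f_i$, the maximizer solves
$$\lambda_if_i=1\quad(1\le i\le d),\qquad \sum_i\lambda_i\nabla f_i=g .$$
The Jacobian of this system is nonsingular there. Indeed, the Schur complement of its block $\operatorname{diag}(f_i)$ is the Hessian of $\Phi$, which is nonsingular by the choice of $g$.

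In the groups $(u,v,\lambda)$, the system has $d$ equations of degrees at most $(1,1,1)$, $N$ of degrees at most $(0,1,1)$, and $M$ of degrees at most $(1,0,1)$. Theorem 2 bounds the number of nonsingular solutions by the coefficient of $\xi^N\zeta^M\nu^d$ in
$$(\xi+\zeta+\nu)^d(\zeta+\nu)^N(\xi+\nu)^M.$$
All coefficients are nonnegative. Evaluating at $\nu=1-\xi-\zeta$ shows that this one is at most
$$(1/\xi-1)^N(1/\zeta-1)^M(1-\xi-\zeta)^{-d}.$$
Each solution accounts for at most two patterns, and there are $pq$ charts. This proves (4).

By (1), some $LB(p,q)$ forms on $\mathbb R^{Lp}\times\mathbb R^{Lq}$ have all sign patterns. Apply (4) to them, take logarithms, divide by $L$, and let $L\to\infty$. This bounds $B(p,q)$ by the right side of (3) at $(x,y)=(p,q)$. The definition of $\varphi$ now gives (3). □

The choice $\xi=\zeta=1/10$ proves the upper bound in Theorem 1(c), since $\ln9/\ln1.6<4.675$.

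For the upper bound in Theorem 1(d), take $y=1$, $\eta=\sqrt{(\ln x)/x}$, $\xi=(1-\eta)/2$ and $\zeta=1/x$. The numerator of (3) is at most $x(2\eta+\eta^2+O(\eta^3))$, and the denominator is $\eta-\eta^2/2+o(\eta^2)$. Hence $\varphi(x,1)\le2x+(2+o(1))\eta x$.

## 4. From many sign patterns to all of them

A class with $2^{d-o(d)}$ labelings of $d$ points need not shatter much more than half of them. For bilinear forms, however, we can recover all labelings at a negligible cost in variables. We write $\circ$ for the entrywise product.

**Proposition 2.** *Let $x,y>0$. Suppose that, as $d\to\infty$, there are $d$ bilinear forms on $\mathbb R^p\times\mathbb R^q$ with $2^{d-o(d)}$ sign patterns, where $p/d\to x$ and $q/d\to y$. Then $\varphi(x,y)\ge1$.*

**Proof:** Let $f_1,\dots,f_d$ be the forms and $P$ their set of patterns. Let $\mu$ be the expected Hamming distance from a uniform sign vector to $P$. The bounded differences inequality [6] gives $|P|2^{-d}\le e^{-2\mu^2/d}$, so $\mu=o(d)$. Fix an integer $h\ge1$, take $d$ large enough that $\mu\le d/(2h^2)$, and put $R=2h^4d$. For every $L$ we will construct $Ld$ forms with all sign patterns.

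*Choosing shifts.* Draw independent uniform vectors $s_{\ell,j}\in\{\pm1\}^d$ for $1\le\ell\le L$ and $0\le j<R$. Fix a labeling $\sigma=(\sigma_1,\dots,\sigma_L)\in\{\pm1\}^{Ld}$. Call $j$ *good* for $\sigma$ if
$$\sum_{\ell}\operatorname{dist}(\sigma_\ell\circ s_{\ell,j},P)\le Ld/h^2 .$$
The summands are independent, lie in $[0,d]$, and have mean $\mu$. By Hoeffding's inequality, $j$ fails to be good with probability at most $e^{-L/(2h^4)}$. All $R$ indices fail with probability at most $e^{-Ld}<2^{-Ld}$. We can therefore fix the shifts so that every labeling has a good index.

*Selecting a shift.* On variables $u_1,\dots,u_L\in\mathbb R^p$ and $v_1,\dots,v_{L+R-1}\in\mathbb R^q$, define
$$F_{\ell,i}=\sum_{j=0}^{R-1}K^{-j^2}s_{\ell,j}(i)\,f_i(u_\ell,v_{\ell+j}).$$
Given $\sigma$, take a good index $\rho$. Let $(\tilde u_\ell,\tilde v_{\ell+\rho})$ realize a member of $P$ nearest to $\sigma_\ell\circ s_{\ell,\rho}$, and set the remaining $\tilde v_{\ell'}$ to zero. Substituting $u_\ell=K^{-2\rho\ell}\tilde u_\ell$ and $v_{\ell'}=K^{2\rho\ell'-\rho^2}\tilde v_{\ell'}$ gives
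$$F_{\ell,i}=\sum_jK^{-(j-\rho)^2}s_{\ell,j}(i)\,f_i(\tilde u_\ell,\tilde v_{\ell+j}).$$
There are finitely many labelings, so one large $K$ makes the term $j=\rho$ determine the signs in all cases. Every labeling is then realized with at most $Ld/h^2$ errors.

*Correcting errors.* Number the forms $t=1,\dots,Ld$, and split them into $J=\lceil Ld/h\rceil$ consecutive groups of size at most $h$. Add $w_{\lceil t/h\rceil}\,g(t)$ to the $t$-th form, where $g$ is a polynomial of degree less than $J$. The coefficients of $g$ join the $u$ variables and $w_1,\dots,w_J$ join the $v$ variables, so the forms remain bilinear.

The groups containing errors have at most $J$ indices in total. Choose $g$ to interpolate the desired labels at these indices. Take $w$ large on these groups and zero on the others. All labels are now correct, so
$$B\big(Lp+J,\ (L+R-1)q+J\big)\ge Ld .$$
Since $R$ does not depend on $L$, letting $L\to\infty$ gives $\varphi(p/d+1/h,\ q/d+1/h)\ge1$. Let $d\to\infty$ and then $h\to\infty$. □

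## 5. Bilinear forms with many sign patterns

Our forms will be products of two linear forms. The sign patterns of each factor come from monotone walks.

**Claim 3.** *Let $s_t(a)\in\{\pm1\}$ and $K>p^2$, and define*
$$\ell_t(u)=\sum_{a=1}^ps_t(a)K^{at}u_a,\qquad t=1,\dots,d .$$
*For every nondecreasing map $a(\cdot):\{1,\dots,d\}\to\{1,\dots,p\}$ and every $\tau\in\{\pm1\}^p$, the vector $\big(\tau_{a(t)}s_t(a(t))\big)_t$ is a sign pattern of these forms.*

**Proof:** Put $u_a=\tau_aK^{e_a}$, where $e_1=0$ and $e_{a+1}-e_a=-|\{t:a(t)\le a\}|-1/2$. Passing from $a$ to $a+1$, the exponent $at+e_a$ rises by at least $1/2$ if $a<a(t)$, and falls by at least $1/2$ otherwise. Thus the term $a=a(t)$ exceeds the sum of all the others in absolute value. □

Fix $0<r<1/2$, and let the $s_t(a)$, $a\ge1$, be independent uniform signs. The products $c_t(a)=s_t(a)s_{t+1}(a)$ are then also independent and uniform. A *walk* is a sequence $a(1),\dots,a(d)$ with $a(1)=1$ and increments in $\{0,1\}$. An increment of $1$ is a *jump*. The *word* of a walk is defined by
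$$w_1=1,\qquad w_{t+1}=w_t\,c_t(a(t))\,(-1)^{a(t+1)-a(t)}.$$
The sign $w_ts_t(a(t))$ is constant between jumps. By Claim 3, the word of every walk with $\lfloor rd\rfloor$ jumps is a sign pattern of the forms $\ell_t$, with $p=\lfloor rd\rfloor+1$.

We next bound the correlation between two words. Put $\beta=r/(1-r)$. For $0\le T<1$, define $z=z_r(T)>0$ and $E_r(T)$ by
$$z^2=\beta^2+\frac{T^2(1-\beta^2)^2}{1-\beta^2T^2},\qquad E_r(T)=\ln\frac{1+z}{1+\beta}-r\ln\frac z\beta .\tag{5}$$
The map $z_r$ is an increasing bijection from $[0,1)$ to $[\beta,1)$. Its defining equation can be rewritten as $T^2(1+z^2\beta^2-2\beta^2)=z^2-\beta^2$, or as
$$(z+\beta)^2-(1+z\beta)^2T^2=2\beta(z+\beta)(1-T^2).\tag{6}$$

**Claim 4.** *Draw two independent uniform walks with $\lfloor rd\rfloor$ jumps, and form their words $w,w'$ from the same random signs $s$. Let $\chi_t=w_tw'_t$. For fixed $T\in(-1,1)$,*
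$$\mathbb E\prod_{t=1}^d(1+T\chi_t)\le\exp\big(dE_r(|T|)+o(d)\big).$$

**Proof:** Let $z=z_r(|T|)$, $\gamma=\sqrt{z\beta}$ and $\Lambda=(1+z)(1+\beta)$. We first sum over all pairs of walks, giving each jump weight $\gamma$.

The difference $\Delta_t=a(t)-a'(t)$ stays fixed with total weight $1+z\beta$, and moves in each direction with weight $\gamma$. If $\Delta_t\ne0$, then $\chi_{t+1}$ is uniform and independent of the past. If $\Delta_t=0$, then $\chi_{t+1}=\chi_t$ when the difference stays zero, and $\chi_{t+1}=-\chi_t$ otherwise.

Define
$$\psi(\Delta,\chi)=(\beta/z)^{|\Delta|/2}\quad(\Delta\neq0),\qquad \psi(0,\chi)=\frac{2\beta(1-T\chi)}{z+\beta-(1+z\beta)T\chi}.$$
By (6), $\psi$ is positive and
$$\tfrac12\sum_{\chi=\pm1}(1+T\chi)\psi(0,\chi)=1.$$
Starting from a state $(\Delta,\chi)$, sum the expectation of $(1+T\chi_{t+1})\psi(\Delta_{t+1},\chi_{t+1})$ over the weighted choices of one step. For $\Delta\ne0$ the result is
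$$(1+z\beta+z+\beta)\,\psi(\Delta,\chi)=\Lambda\psi(\Delta,\chi).$$
For $\Delta=0$ it is
$$(1+z\beta)(1+T\chi)\psi(0,\chi)+2\beta(1-T\chi)=\Lambda\psi(0,\chi).$$
Hence the weighted sum of $\mathbb E\big[\psi(\Delta_d,\chi_d)\prod_t(1+T\chi_t)\big]$ over all pairs of walks equals $\Lambda^{d-1}(1+T)\psi(0,1)$.

Keep only the pairs in which both walks have $\lfloor rd\rfloor$ jumps. These have $\Delta_d=0$, so $\psi(\Delta_d,\chi_d)$ is at least a positive constant. The expectation in the claim is therefore at most
$$O(1)\,\Lambda^d(z\beta)^{-\lfloor rd\rfloor}\binom{d-1}{\lfloor rd\rfloor}^{-2}.$$
The binomial coefficient is $e^{dH(r)+o(d)}$, where $H$ is the binary entropy in natural units. Substituting $H(r)=\ln(1+\beta)-r\ln\beta$ proves the claim. □

**Proposition 3.** *Let $0<r,r'<1/2$. Suppose there is a continuous map $T\mapsto T'$ from $[0,1)$ to $[0,1)$, sending $0$ to $0$, such that*
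$$E_r(T)+E_{r'}(T')\le\ln(1+TT')\quad\text{for all }T.\tag{7}$$
*Then $\varphi(r,r')\ge1$.*

**Proof:** Construct independent systems $\ell_t$ and $\ell'_t$ for the rates $r$ and $r'$. Take a uniform permutation $\pi$ of $\{1,\dots,d\}$, and set
$$f_t(u,v)=\ell_t(u)\,\ell'_{\pi(t)}(v).$$
Drawing one walk for each factor and multiplying their words, with the second permuted by $\pi$, gives a random sign pattern of the $f_t$.

Let $P_r(j)$ be the probability that the two words of Claim 4 differ in exactly $j$ places. Averaged over the system, the probability that two independently drawn patterns coincide is
$$C=\sum_{j=0}^dP_r(j)P_{r'}(j)\binom dj^{-1}.$$

Claim 4 gives $P_r(j)(1+T)^{d-j}(1-T)^j\le e^{dE_r(T)+o(d)}$, and likewise for $r',T'$. Put $\theta=(T+T')/(1+TT')$, so that $(1\pm T)(1\pm T')=(1+TT')(1\pm\theta)$. Multiplying the two estimates and using (7), we get, uniformly in $j$,
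$$P_r(j)P_{r'}(j)\le e^{o(d)}(1+\theta)^{-(d-j)}(1-\theta)^{-j}.$$
By continuity, $\theta$ takes every value in $[0,1)$. Replacing $T,T'$ by $-T,-T'$ extends the estimate to every fixed $\theta\in(-1,1)$.

Let $j$ index the largest term of $C$. Along any subsequence with $j/d\to\delta$,
$$\limsup\frac{\ln C}{d}\le-H(\delta)-\sup_{|\theta|<1}\big[(1-\delta)\ln(1+\theta)+\delta\ln(1-\theta)\big]=-\ln2 .$$
Thus $C\le2^{-d+o(d)}$. Some fixed system has collision probability at most $C$. By Cauchy–Schwarz it has at least $1/C\ge2^{d-o(d)}$ sign patterns, and Proposition 2 applies. □

### 5.1. Square images

We verify (7) for $r=r'=2/15$ and $T'=T$. By homogeneity this proves $\varphi(1,1)\ge7.5$.

Here $\beta=2/13$ and $T^2=(169z^2-4)/(161+4z^2)$. Condition (7) states that
$$G(z)=\ln\frac{157+173z^2}{161+4z^2}-2\ln\frac{13(1+z)}{15}+\frac4{15}\ln\frac{13z}2$$
is nonnegative on $[\beta,1)$. We have $G(\beta)=0$ and
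$$G'(z)=\frac{2Q(z)}{15z(1+z)(157+173z^2)(161+4z^2)},$$
where
$$\begin{aligned}Q(z)&=408375z^2(1+z)-(13z-2)(157+173z^2)(161+4z^2)\\&=50554-328601z+465337z^2+38122z^3+1384z^4-8996z^5.\end{aligned}$$
The second expression shows that $Q''>0$ on $[0,1]$. Also $Q(\beta)>0$, $Q(0.44)<-790$ and $278<Q(0.45)<279$. So $G$ first increases, then decreases, and then increases again, with its only interior local minimum at some $z^*\in(0.44,0.45)$.

On $[z^*,0.45]$ we have $0\le Q<279$, and hence $G'<0.003$. To five decimal places, the three terms of $G(0.45)$ are $0.17124$, $-0.45693$ and $0.28621$, so $G(0.45)>0.0005$. Therefore $G(z^*)>0.0005-0.00003>0$, as required.

### 5.2. Elongated images

It remains to prove the lower bound in Theorem 1(d). For small $\varepsilon>0$ set
$$r=\frac{1-\varepsilon}2,\qquad\beta=\frac{1-\varepsilon}{1+\varepsilon},\qquad S_0=\frac1{\varepsilon\ln(1/\varepsilon)},\qquad r'=\frac{\ln^2\beta}{8\ln S_0}\sim\frac{\varepsilon^2}{2\ln(1/\varepsilon)}.$$
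For $T\in[0,1)$, let $S=(1+T^2)/(1-T^2)$ and $\omega=\min(S,S_0)$. We first show that
$$E_r(T)\le r'\ln\omega.\tag{8}$$

As a function of $\ln z$, the expression for $E_r$ in (5) has value and derivative zero at $z=\beta$. Its second derivative is $z/(1+z)^2\le1/4$. Hence
$$E_r(T)\le\tfrac18\ln^2(z/\beta)\le\tfrac18\ln^2\beta=r'\ln S_0,$$
which proves (8) for $S\ge S_0$. For $S\le S_0$, equation (5) gives
$$\ln\frac z\beta\le\frac{z^2-\beta^2}{2\beta^2}\le\frac{(1-\beta^2)^2}{4\beta^2}(S-1)=O(\varepsilon^2)(S-1).$$
Since $(S-1)^2\le S^2\ln S$, we get $E_r(T)\le O(\varepsilon^4S_0^2)\ln S$. As $\varepsilon^4S_0^2=o(r')$, this proves (8) for small $\varepsilon$.

Now put $\beta'=r'/(1-r')$, and define $T'$ by $z_{r'}(T')=\beta'\omega$. This is possible because $\beta'S_0\to0$. The map $T\mapsto T'$ is continuous and sends $0$ to $0$.

By (5), $T'\ge\beta'\sqrt{\omega^2-1}$. Also $T^2\ge(\omega-1)/(\omega+1)$, so $TT'\ge r'(\omega-1)$. It follows that
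$$E_{r'}(T')=\ln\big(1+r'(\omega-1)\big)-r'\ln\omega\le\ln(1+TT')-r'\ln\omega .$$
Adding (8) gives (7).

With $x=r/r'$, Proposition 3 yields
$$\varphi(x,1)\ge1/r'=2x+\varepsilon/r'.$$
Here $x\sim\varepsilon^{-2}\ln(1/\varepsilon)$, so $\varepsilon/r'\sim\sqrt{2x\ln x}$. Since $x$ depends continuously on $\varepsilon$, it takes all sufficiently large values. This completes the proof of Theorem 1.

## 6. Conclusions

When the rank is small compared with both sides of the image, the VC dimension of low-rank separators is asymptotically the rank times a single concave function of the image size. For square images it is between $3.75$ and $4.675$ times the number of degrees of freedom, and for very elongated images the ratio tends to $2$.

We have not determined the exact constant $c$ for square images, nor the constant in the second term of $\varphi(x,1)$. Proposition 2 reduces further progress on the lower bounds to counting sign patterns of bilinear forms up to subexponential factors.

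## References

[1] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[2] E. Barkai, D. Hansel and I. Kanter. Statistical mechanics of a multilayered neural network. *Physical Review Letters*, 1990.

[3] F. Catanese, S. Hoşten, A. Khetan and B. Sturmfels. The maximum likelihood degree. *American Journal of Mathematics*, 2006.

[4] B. Khavari and G. Rabusseau. Lower and upper bounds on the pseudo-dimension of tensor network models. *NeurIPS*, 2021. arXiv:2106.11827.

[5] C. Lautemann. BPP and the polynomial hierarchy. *Information Processing Letters*, 1983.

[6] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[7] A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 1987.

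[8] N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

[9] O. Viro. Gluing of plane real algebraic curves and constructions of curves of degrees 6 and 7. *Lecture Notes in Mathematics* 1060, 1984.

[10] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

[11] L. Wolf, H. Jhuang and T. Hazan. Modeling appearances with low-rank SVM. *CVPR*, 2007.
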